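\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}_0}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Conservatism of Incremental Dissipativity Certificates for Convolutional Networks and the Growth of the von Neumann Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Incremental dissipativity certifies the robustness of a convolutional network through linear matrix inequalities whose size does not depend on the size of the signal. We quantify what these certificates lose. Consider Gaussian kernels of size $N$ in $d\geq3$ dimensions with at least $\log N$ channels. For the worst variance profile, the best certified gain over all state space realizations exceeds the Lipschitz constant by a factor of exact order $(\log N)^{(d-2)/2}$. The loss cannot be recovered by depth, width or nonlinearity: a causal network certified with a gain of smaller order approximates such a layer asymptotically no better than the zero map. The proof shows that the constant in the matrix-valued von Neumann inequality for $d$ commuting contractions is at least of order $(\log N)^{(d-2)/2}$ in degree $N$. This is the square root of the best known upper bound for every $d\geq 3$. In particular, for three contractions the constant lies between $\sqrt{\log N}$ and $\log N$.
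\end{abstract}

\begin{IEEEkeywords}
Convolutional Neural Networks, Incremental Dissipativity, Multidimensional Systems, Robustness Certificates, von Neumann's Inequality
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{S}{mall} perturbations of the input can change the output of a neural network drastically \cite{szegedy}. A bound on the incremental gain rules this out, and systems theory provides such bounds in the form of Linear Matrix Inequalities (LMIs) \cite{fazlyab,ren}. Aquino et al.\ \cite{aquino} proposed to certify each layer as incrementally dissipative and to compose the results. They noted that scalability comes at the price of conservatism, and left the size of that price open.

The LMI of \cite{aquino} treats a convolution as a circulant matrix, so it grows with the signal. Later work removed this dependence by realizing a $d$-dimensional convolution as a Roesser system \cite{roesser} with one quadratic storage function for each direction \cite{gramlich,glipsdp,lipkernel}. The certificate then depends on the chosen realization. One would like to know how much is lost with the \emph{best} realization, and whether a larger network can make up for the loss. For fully connected networks, layerwise constraints cost no expressive power in the limit of large size \cite{goujon,murari}.

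For convolutions, realization theory \cite{agler,gkvw} turns the question into a classical one: by how much can von Neumann's inequality fail for $d$ commuting contractions? Nothing is lost for $d\leq2$ \cite{ando}, while the inequality fails for $d\geq3$ \cite{varopoulos}. Hartz \cite{hartz} bounded the loss in degree $N$ by a multiple of $(\log N)^{d-2}$. Whether it is bounded at all was open for five decades (see \cite{hartz,hartzwang}), and the recent preprint \cite{triples} shows that it is not. To our knowledge, no lower bound by a power of $\log N$ has been given for three contractions, even with matrix coefficients.

This work makes three contributions. One, we prove the lower bound $(\log N)^{(d-2)/2}$ for matrix coefficients and every $d\geq3$ (Corollary~\ref{cor:vn}). Thus, the worst-case conservatism for multichannel layers is $(\log N)^{\Theta(d-2)}$ in all dimensions, including the case $d=3$ of video and volume data. Two, we show that the bound is the exact order of the conservatism for Gaussian layers with the worst variance profile (Theorem~\ref{thm:layer}). Three, we extend the lower bound to approximation by arbitrary certified causal networks (Theorem~\ref{thm:network}).

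Our contractions are block triangular operators built from two shifts and a Hankel matrix, as in \cite{peller,pisier,hartz}. The use of random coefficients against von Neumann's inequality goes back to \cite{varopoulos,dixon}. The new ingredient is a cutoff of the Hankel matrix, adapted to a hyperbolic cross. It lets about $(\log N)^{d-1}$ dyadic blocks of the kernel share one tuple of contractions at a cost of only $\sqrt{\log N}$.

\section{Background}

Throughout, $d\geq3$ is fixed, and $a\lesssim b$ means $a\leq Cb$ with $C$ depending only on $d$. Multi-indices are ordered componentwise, and $e_i$ is the $i$-th standard basis vector.

\paragraph*{Convolutional layers}
A kernel of size $N$ with $c$ channels is a family of matrices $K_\alpha\in\R^{c\times c}$, $\alpha\in\N^d$, that vanishes outside $\{0,\dots,N\}^d$. It defines the layer $(K*u)[w]=\sum_{\alpha\leq w}K_\alpha u[w-\alpha]$, $w\in\N^d$. With $\hat K(z)=\sum_\alpha K_\alpha z^\alpha$, the $\ell_2$ Lipschitz constant of the layer and its energy per channel are
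\[
\Lip(K)=\max_{|z_j|=1}\|\hat K(z)\|,\qquad Z(K)=\frac1c\sum_\alpha\|K_\alpha\|_F^2 .
\]
Parseval's identity gives $Z(K)\leq\Lip(K)^2$.

\paragraph*{Incremental dissipativity}
We use one definition for single layers and for entire networks.

\begin{defn}\label{def:cert}
A \emph{Roesser network} is a recursion
\begin{multline*}
(x_1[w+e_1],\dots,x_d[w+e_d],y[w])\\=\Phi(x_1[w],\dots,x_d[w],u[w]),\quad w\in\N^d,
\end{multline*}
where $u[w],y[w]\in\R^c$, the states have any finite dimensions, and $x_j[w]$ is fixed independently of $u$ when $w_j=0$. It is \emph{$\gamma$-certified} if there are matrices $P_j\succ0$ such that
\begin{equation}\label{eq:diss}
\sum_j|\Delta x_j^+|_{P_j}^2-\sum_j|\Delta x_j|_{P_j}^2\leq\gamma^2|\Delta u|^2-|\Delta y|^2 .
\end{equation}
Here $(\Delta x,\Delta u)$ is the difference of any two arguments of $\Phi$, and $(\Delta x^+,\Delta y)$ is the difference of the two values.
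\end{defn}

Consider a cascade of $l$ layers, each a convolution of stride one or an element-wise activation. The LMIs of \cite{glipsdp,lipkernel} establish \eqref{eq:diss} for layer $k$ with the supply rate $|\Delta u|^2_{X_{k-1}}-|\Delta y|_{X_k}^2$, where $X_0=\gamma^2I$ and $X_l=I$. Summing over $k$ shows that the cascade is $\gamma$-certified. The sector supply rate of \cite{aquino} is covered as well, since for $\delta>0$ and $4\delta\nu<1$,
\begin{multline}\label{eq:sector}
-\delta|\Delta y|^2+\Delta u^\top\Delta y-\nu|\Delta u|^2\\
=\delta\left(\gamma^2|\Delta u|^2-|\Delta y-\Delta u/(2\delta)|^2\right),
\end{multline}
where $\gamma=\sqrt{1-4\delta\nu}/(2\delta)$ is half the width of the sector.

For linear $\Phi$, condition \eqref{eq:diss} is the bounded real LMI
\[
\Phi^\top\diag(P_1,\dots,P_d,I)\,\Phi\preceq\diag(P_1,\dots,P_d,\gamma^2I).
\]

\begin{defn}
The \emph{certified gain} $\gamma_*(K)$ is the infimum of all $\gamma$ such that some linear $\gamma$-certified Roesser network with zero boundary states computes $u\mapsto K*u$.
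\end{defn}

\paragraph*{Commuting contractions}
The Agler norm of a kernel is $\|K\|_A=\sup_T\|\sum_\alpha K_\alpha\otimes T^\alpha\|$, where $T=(T_1,\dots,T_d)$ ranges over commuting contractions on Hilbert spaces. We use three known facts.
\begin{enumerate}
\item[F1)] (\cite{ando}) For matrix polynomials in two variables, the Agler norm equals the supremum norm on the torus.
\item[F2)] (\cite[Remark 2.7(3)]{hartz}) If the operators $A_a,\dots,A_b$ commute with a contraction $T$, then
\[
\Big\|\sum_{k=a}^bA_kT^k\Big\|\leq\sqrt{\tfrac{b+1}{a+1}}\,\max_{|z|=1}\Big\|\sum_{k=a}^bA_kz^k\Big\|.
\]
\item[F3)] (\cite{gkvw}) If $\|K\|_A<1$, then $\hat K(z)=D+C\Theta(I-A\Theta)^{-1}B$, where $\Theta=\diag(z_1I,\dots,z_dI)$ and $\left[\begin{smallmatrix}A&B\\C&D\end{smallmatrix}\right]$ is a finite contractive matrix.
\end{enumerate}
Separating real and imaginary parts makes the realization in F3 real. Hence, $\gamma_*(K)\leq\|K\|_A$.

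\paragraph*{Gaussian kernels}
Let $G_\alpha$ be independent $c\times c$ matrices with independent $\mathcal N(0,1/c)$ entries. A \emph{Gaussian kernel with profile} $(\sigma_\alpha)\neq0$ is $K_\alpha=\sigma_\alpha G_\alpha$. We write $\sigma^2=\sum_\alpha\sigma_\alpha^2$.

Let $A_\alpha$ be $k\times k$ matrices with $\sum A_\alpha^*A_\alpha\preceq I$ and $\sum A_\alpha A_\alpha^*\preceq I$. Let $Y_\alpha$ be the complex analogs of $G_\alpha$, and put $S=\sum A_\alpha\otimes Y_\alpha$. By \cite[Theorem 3.3]{ht}, $\E\exp(tS^*S)\preceq e^{4t+4t^2/c}I$ for $0\leq t\leq c/2$. Taking traces at $t=c/2$ and applying Markov's inequality gives $\Pr(\|S\|^2>8+2r/c)\leq ke^{-r}$. Writing $G_\alpha=(Y_\alpha+\overline{Y_\alpha})/\sqrt2$, we obtain
\begin{equation}\label{eq:ht}
\Pr\Big(\Big\|\sum_\alpha A_\alpha\otimes G_\alpha\Big\|^2>16+\frac{4r}{c}\Big)\leq2ke^{-r},\quad r>0.
\end{equation}
By Bernstein's inequality, $\Lip(K)$ is at most twice the maximum of $\|\hat K\|$ on a uniform grid with $7dN$ points per axis. Applying \eqref{eq:ht} at each grid point yields
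\begin{equation}\label{eq:sup}
\Pr\big(\Lip(K)^2>\sigma^2(64+16r/c)\big)\leq2(7dN)^de^{-r}.
\end{equation}
Finally, the chi-square lower tail bound \cite[Lemma 1]{lm} gives
\begin{equation}\label{eq:chi}
\Pr\big(Z(K)<\sigma^2/2\big)\leq\exp\Big(-\frac{c^2\sigma^4}{16\sum_\alpha\sigma_\alpha^4}\Big).
\end{equation}

\section{Obstructions to Incremental Dissipativity}

\paragraph{Testing a certified network against a kernel}
A \emph{factorization} of $K$ consists of commuting contractions $T_1,\dots,T_d$ on a real Hilbert space $\cH$ and linear maps $E:\R^c\to\cH$, $R:\cH\to\R^c$, such that
\begin{equation}\label{eq:fact}
K_\alpha=RT^\alpha E\quad\text{for all }\alpha\in\N^d.
\end{equation}
Its \emph{cost} is $\|R\|\|E\|$. A kernel with a cheap factorization has little correlation with any certified network.

From now on, $u$ is standard Gaussian white noise on the box $\Lambda=\{0,\dots,L-1\}^d$. Norms and inner products of signals are taken over $\Lambda$, and $\E$ is the expectation over $u$.

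\begin{thm}\label{thm:test}
Suppose that $K$ has a factorization of cost $m$. If $F$ is the input-output map of a $\gamma$-certified Roesser network, then
\[
\E\langle F(u),K*u\rangle\leq\gamma\,m\,c\,L^d .
\]
\end{thm}

\begin{proof}
Replace $x_j$ by $P_j^{1/2}x_j/\gamma$ and $y$ by $y/\gamma$. We may then assume that $\gamma=1$ and that $\Phi$ is $1$-Lipschitz. Mollifying $\Phi$ preserves this property. It changes $F$ by an arbitrarily small amount, uniformly in $u$, because $\Lambda$ is finite. We may thus also assume that $\Phi$ is smooth. With $J(w,v)=\partial y[w]/\partial u[v]$, Gaussian integration by parts gives
\begin{equation}\label{eq:stein}
\E\langle F(u),K*u\rangle=\E\sum_{w\in\Lambda}\sum_{v\leq w}\tr\big(K_{w-v}^\top J(w,v)\big).
\end{equation}

Fix $u$. Let $U_w$ be the Jacobian of $\Phi$ at site $w$ along the resulting trajectory, so that $\|U_w\|\leq1$. Define the unit vector $\omega=c^{-1/2}\sum_ke_k\otimes e_k\in\R^c\otimes\R^c$ and let $\xi=(I\otimes E)\omega$. Run the linear system
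\begin{align*}
(\zeta_1',\dots,\zeta_d',\psi[w])&=(U_w\otimes I_\cH)(\zeta_1[w],\dots,\zeta_d[w],\xi),\\
\zeta_j[w+e_j]&=(I\otimes T_j)\zeta_j'
\end{align*}
on $\Lambda$ with zero boundary states. Each step is contractive, and the state energies telescope. Hence, $\sum_w\|\psi[w]\|^2\leq L^d\|E\|^2$.

Since the $T_j$ commute, every increasing lattice path from $v$ to $w$ collects the same factor $T^{w-v}$. Therefore, $\psi[w]=\sum_{v\leq w}(J(w,v)\otimes T^{w-v})\xi$, and \eqref{eq:fact} gives
\[
\langle(I\otimes R)\psi[w],\omega\rangle=\frac1c\sum_{v\leq w}\tr\big(K_{w-v}^\top J(w,v)\big).
\]
By the Cauchy--Schwarz inequality, the sum of the left side over $\Lambda$ is at most $L^d\|R\|\|E\|$. Substituting in \eqref{eq:stein} completes the proof.
\end{proof}

\paragraph{Cheap factorizations on a hyperbolic cross}
Let $n\geq d$, and let $\cS$ be a nonempty set of vectors $s$ of $d$ positive integers with $s_1+\dots+s_d=n$. Define
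\[
Q_s=\{\alpha:2^{s_j}\leq\alpha_j<2^{s_j+1}\text{ for all }j\},\qquad\Omega=\bigcup_{s\in\cS}Q_s .
\]
The blocks $Q_s$ are disjoint, and each has $2^n$ points. The next theorem is the main technical result.

\begin{thm}\label{thm:construct}
Let $n$ be sufficiently large in terms of $d$, and let $c\geq1$. Let $K$ be the Gaussian kernel whose profile is the indicator of $\Omega$. With probability at least $1-4^{-n}$, $K$ has a finite-dimensional factorization whose cost $m$ satisfies
\begin{equation}\label{eq:main}
\frac{m\,\Lip(K)}{Z(K)}\lesssim\Big(1+\frac nc\Big)\sqrt{\frac{n}{|\cS|}} .
\end{equation}
\end{thm}

\begin{proof}
We split a tap as $\alpha=p+q$, where $p$ is the delay that has been applied and $q$ is the delay that remains. One half of $\cH$ will record $p$, and the other half will record $q$. A cutoff $\chi$ moves the signal from the first half to the second. It does so mostly where each of $p$ and $q$ nearly determines the block containing $\alpha$, so that different blocks interfere very little. Slowly decreasing weights $\lambda$ pay for the move.

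For $p\in\N^d$, put $\rho(p)=2^{-n-d}\prod_j(p_j+1)$, and let
\[
\Gamma=\{p:\rho(p)\leq1\},\qquad\Gamma_i=\{p\in\N^d:p+e_i\in\Gamma\}.
\]
The set $\Gamma$ is closed downward, contains $\Omega$, and has at most $2^{2dn}$ points. For $p\in\Gamma$ and $p\in\Gamma_i$, respectively, define
\[
\lambda(p)=2-\rho(p)^{1/4}-\frac{\ln\rho(p)}{n+d},\quad a_i(p)=\lambda(p)-\lambda(p+e_i).
\]
Then $1\leq\lambda\leq3$. A step in direction $i$ multiplies $\rho$ by $\theta=(p_i+2)/(p_i+1)$. Since $4(\theta^{1/4}-1)\geq\ln\theta\geq1/(2p_i+2)$,
\begin{equation}\label{eq:a}
a_i(p)\geq\frac{\rho(p)^{1/4}+1/n}{8(p_i+1)} .
\end{equation}

For $s\in\cS$, put $t_j^s(p)=(p_j+1)2^{-s_j-1}$. Let $\mu_s(p)$ be the \emph{second smallest} of $t_1^s(p),\dots,t_d^s(p)$, counted with multiplicity. Note that $\prod_jt_j^s(p)=\rho(p)$. If $p\leq\alpha\in Q_s$, then all $t_j^s(p)\leq1$, and so
\begin{equation}\label{eq:mu}
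\mu_s(p)^2\geq\rho(p).
\end{equation}
For $p+q\in Q_s$, let $\chi(p,q)$ be the point of $[0,1]$ nearest to
\[
\frac12+\frac12\log_2\frac{\mu_s(p)}{\mu_s(q)} .
\]
Then $\chi(q,p)=1-\chi(p,q)$. For $\alpha\in Q_s$, we have $\mu_s(\alpha)>1/2$ and $\mu_s(0)\leq1/4$. Thus,
\begin{equation}\label{eq:ends}
\chi(\alpha,0)=1,\qquad\chi(0,\alpha)=0 .
\end{equation}
For $p+q+e_i\in\Omega$, define
\begin{align*}
D_i(p,q)&=\chi(p+e_i,q)-\chi(p,q+e_i),\\
b_i(p,q)&=D_i(p,q)\big/\sqrt{a_i(p)a_i(q)} .
\end{align*}
Set $\chi$, $D_i$ and $b_i$ to zero wherever they have not been defined. Both $D_i$ and $b_i$ are nonnegative and symmetric in $(p,q)$. We now establish four claims.

\begin{enumerate}
\item Claim 1: If $p+q+e_i\in Q_s$, then
\begin{equation}\label{eq:claim1}
b_i(p,q)^2\lesssim n\,\mu_s(p)^{1/4}\rho(q)^{-7/8}.
\end{equation}
We drop the index $s$. Let $\ell(p)=\ln(\mu(p+e_i)/\mu(p))$. Order statistics are monotone and homogeneous, so $0\leq\ell(p)\leq1/(p_i+1)$. If $t_i(p+e_i)\leq\mu(p)$, then two coordinates of $t(p+e_i)$ are still at most $\mu(p)$, and $\ell(p)=0$. Otherwise, $t_i(p)\geq t_i(p+e_i)/2>\mu(p)/2$, and
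\[
\ell(p)^2(p_i+1)(q_i+1)\leq\frac{t_i(q)}{t_i(p)}\leq\frac2{\mu(p)} .
\]
The same holds with $p$ and $q$ exchanged. Since $D_i(p,q)\leq\ell(p)+\ell(q)$, we get
\[
D_i(p,q)^2(p_i+1)(q_i+1)\leq\frac4{\mu(p)}+\frac4{\mu(q)} .
\]
We may assume that $D_i(p,q)>0$. Then $\chi(p+e_i,q)>0$, which gives $\mu(q)<2\mu(p+e_i)\leq4\mu(p)$. The right side above is therefore at most
\[
\frac{20}{\mu(q)}\leq\frac{20}{\mu(q)}\Big(\frac{4\mu(p)}{\mu(q)}\Big)^{1/4}\leq\frac{30\,\mu(p)^{1/4}}{\rho(q)^{5/8}},
\]
where the last step uses \eqref{eq:mu}. Finally, \eqref{eq:a} gives
\[
a_i(p)a_i(q)\geq\frac{\rho(q)^{1/4}}{64\,n\,(p_i+1)(q_i+1)},
\]
and \eqref{eq:claim1} follows.

\item Claim 2: For every $i$ and $p$,
\begin{equation}\label{eq:claim2}
\sum_qb_i(p,q)^2\lesssim n2^n .
\end{equation}
Group the terms by the block $Q_s$ that contains $p+q+e_i$. Since $\sum_{k=1}^M(k/M)^{-7/8}\leq8M$, the sum of $\rho(q)^{-7/8}=\prod_jt_j^s(q)^{-7/8}$ over one group is at most $16^d2^n$. By Claim 1, it remains to bound $\sum_s\mu_s(p)^{1/4}$ over those $s$ for which all $t_j^s(p)\leq1$.

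Suppose that $2^{-k-1}<\mu_s(p)\leq2^{-k}$ with $k\in\N$. Then $t_j^s(p)\in(2^{-k-1},1]$ for at least $d-1$ indices $j$. Each of the corresponding $s_j$ has at most $k+1$ possible values, and the remaining coordinate is fixed by $\sum_js_j=n$. Therefore,
\[
\sum_s\mu_s(p)^{1/4}\leq\sum_{k\geq0}d(k+1)^{d-1}2^{-k/4}\lesssim1 .
\]

\item Claim 3: Let $H_i$ be the block matrix, indexed by $\Gamma\times\Gamma$, with $(q,p)$ block $b_i(p,q)K_{p+q+e_i}$. If $h>0$ and $\|H_i\|\leq h$ for all $i$, then $K$ has a factorization of cost at most $3h$.

Let $\cH$ consist of the pairs of functions $f,g:\Gamma\to\R^c$, with
\[
\|(f,g)\|^2=\sum_p\lambda(p)|f(p)|^2+\sum_q\frac{|g(q)|^2}{\lambda(q)} .
\]
Define the shifts $(S_if)(p)=f(p-e_i)$ and $(B_ig)(q)=g(q+e_i)$, where values outside $\Gamma$ are zero. Each of the two families commutes, since $\Gamma$ is closed downward. Let $V$ have $(q,p)$ block $h^{-1}\chi(p,q)K_{p+q}$, and put
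\[
T_i=\begin{bmatrix}I&0\\V&I\end{bmatrix}\begin{bmatrix}S_i&0\\0&B_i\end{bmatrix}\begin{bmatrix}I&0\\-V&I\end{bmatrix}.
\]
These operators commute. The lower left block of $T^\alpha$ is $VS^\alpha-B^\alpha V$, and by \eqref{eq:ends} its $(0,0)$ entry is $K_\alpha/h$. Let $Ev=(v\mathbf 1_{\{0\}},0)$ and $R(f,g)=hg(0)$. Then \eqref{eq:fact} holds, and $\|R\|\|E\|=h\lambda(0)\leq3h$.

It remains to show that $T_i$ is a contraction. We have $T_i(f,g)=(S_if,B_ig+\phi)$, where
\[
\phi(q)=\frac1h\sum_pD_i(p,q)K_{p+q+e_i}f(p).
\]
Both $B_ig$ and $\phi$ vanish outside $\Gamma_i$. For $q\in\Gamma_i$, the identity $\lambda(q)=\lambda(q+e_i)+a_i(q)$ and the Cauchy--Schwarz inequality give
\[
\frac{|g(q+e_i)+\phi(q)|^2}{\lambda(q)}\leq\frac{|g(q+e_i)|^2}{\lambda(q+e_i)}+\frac{|\phi(q)|^2}{a_i(q)} .
\]
The first terms on the right sum to at most $\|(0,g)\|^2$. For the second terms, $\|H_i\|\leq h$ yields
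\begin{align*}
\sum_{q\in\Gamma_i}\frac{|\phi(q)|^2}{a_i(q)}&\leq\sum_{p\in\Gamma_i}a_i(p)|f(p)|^2\\
&\leq\|(f,0)\|^2-\|(S_if,0)\|^2 .
\end{align*}
Adding these bounds gives $\|T_i(f,g)\|\leq\|(f,g)\|$.

\item Claim 4: Let $\kappa=1+n/c$. With probability at least $1-4^{-n}$, we have $Z(K)\geq|\Omega|/2$ and
\[
\max_i\|H_i\|^2\lesssim\kappa\,n2^n,\qquad\Lip(K)^2\lesssim\kappa|\Omega| .
\]
Write $H_i=\sum_{\alpha\in\Omega}A_\alpha\otimes G_\alpha$, where the $(q,p)$ entry of $A_\alpha$ is $b_i(p,q)$ if $p+q+e_i=\alpha$, and zero otherwise. Each row and column of $A_\alpha$ has at most one nonzero entry. Hence, $\sum A_\alpha^\top A_\alpha$ and $\sum A_\alpha A_\alpha^\top$ are diagonal. By the symmetry of $b_i$, the entries of both are the sums in \eqref{eq:claim2}.

After rescaling the $A_\alpha$, apply \eqref{eq:ht} with $k=|\Gamma|$. Apply \eqref{eq:sup} with $N=2^n$ and $\sigma^2=|\Omega|$. If $r$ is a large enough multiple of $n$, depending on $d$, the two upper bounds fail with total probability at most $4^{-n}/2$. By \eqref{eq:chi}, the bound on $Z(K)$ fails with probability at most $\exp(-2^n/16)\leq4^{-n}/2$.
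\end{enumerate}

Claims 3 and 4 give a factorization with $m\lesssim\sqrt{\kappa n2^n}$. Since $|\Omega|=2^n|\cS|$, the bounds on $\Lip(K)$ and $Z(K)$ now yield \eqref{eq:main}.
\end{proof}

For a given size $N$, take $n=\lfloor\log_2N\rfloor$ and let $\cS$ contain all $\binom{n-1}{d-1}$ admissible vectors. Then $\Omega\subset\{1,\dots,N\}^d$. We call its indicator the \emph{hyperbolic profile}. For this profile,
\begin{equation}\label{eq:count}
\sqrt{|\cS|/n}\gtrsim(\log N)^{(d-2)/2}.
\end{equation}

\begin{cor}\label{cor:vn}
For all sufficiently large $N$ and all $c\geq1$, there are a $c\times c$ matrix polynomial $\hat K\neq0$ of degree at most $N$ in each variable and commuting contractive matrices $T_1,\dots,T_d$ with
\[
\Big\|\sum_\alpha K_\alpha\otimes T^\alpha\Big\|\gtrsim\frac{(\log N)^{(d-2)/2}}{1+(\log N)/c}\,\max_{|z_j|=1}\|\hat K(z)\| .
\]
\end{cor}

\begin{proof}
Take a kernel and a factorization from Theorem~\ref{thm:construct}, and let $\omega$ be as in the proof of Theorem~\ref{thm:test}. By \eqref{eq:fact},
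\[
Z(K)=\Big\langle\sum_\alpha(K_\alpha\otimes K_\alpha)\omega,\omega\Big\rangle\leq m\Big\|\sum_\alpha K_\alpha\otimes T^\alpha\Big\| .
\]
Now use \eqref{eq:main} and \eqref{eq:count}.
\end{proof}

\section{Certifying Convolutional Neural Networks}

\paragraph{Exact order of the conservatism for a single layer}
We now show that no Gaussian profile is worse than the hyperbolic one by more than a constant factor.

\begin{thm}\label{thm:layer}
Let $N$ be sufficiently large in terms of $d$, and let $c\geq\log N$. Let $K$ be a Gaussian kernel of size $N$ with $c$ channels. For every profile, with probability at least $1-1/N$,
\begin{equation}\label{eq:upper}
\gamma_*(K)\lesssim(\log N)^{(d-2)/2}\Lip(K).
\end{equation}
For the hyperbolic profile, with probability at least $1-1/N$,
\begin{equation}\label{eq:lower}
\gamma_*(K)\gtrsim(\log N)^{(d-2)/2}\Lip(K).
\end{equation}
\end{thm}

\begin{proof}
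We begin with \eqref{eq:lower}. For $L\geq2N$,
\begin{equation}\label{eq:energy}
\E\|K*u\|^2=\sum_\alpha\|K_\alpha\|_F^2\prod_j(L-\alpha_j)\geq2^{-d}cL^dZ(K).
\end{equation}
If a $\gamma$-certified network computes $K*u$, then Theorem~\ref{thm:test} and \eqref{eq:energy} give $\gamma\geq2^{-d}Z(K)/m$. Thus, \eqref{eq:lower} follows from \eqref{eq:main} and \eqref{eq:count}, because $4^{-n}\leq1/N$.

For \eqref{eq:upper}, partition $\N$ into the intervals $[2^k-1,2^{k+1}-2]$. Split $K=\sum_{l=1}^MK^{(l)}$ according to the intervals that contain $\alpha_3,\dots,\alpha_d$, so that $M\lesssim(\log N)^{d-2}$. To each piece, apply F2 to $I\otimes T_d,\dots,I\otimes T_3$ in turn, and then apply F1 to the two remaining variables. This gives
\[
\|K^{(l)}\|_A\leq2^{(d-2)/2}\Lip(K^{(l)}).
\]
Let $\tau_l^2$ be the sum of $\sigma_\alpha^2$ over the taps of piece $l$. Use \eqref{eq:sup} with $r$ a large multiple of $\log N$. With probability at least $1-1/(2N)$, we have $\Lip(K^{(l)})\lesssim\tau_l$ for all $l$. Then F3 yields
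\begin{equation}\label{eq:pieces}
\gamma_*(K)\leq\|K\|_A\lesssim\sum_l\tau_l\leq\sqrt M\,\sigma .
\end{equation}
By \eqref{eq:chi}, $\sigma^2\leq2Z(K)\leq2\Lip(K)^2$, except with probability at most $e^{-c^2/16}\leq1/(2N)$.
\end{proof}

\paragraph{Extension to multilayer networks}
A designer who cannot certify a layer may instead train a larger certified network to imitate it. The next result shows that this does not help, regardless of the depth, the width, the activation functions and the multipliers.

\begin{thm}\label{thm:network}
In the setting of Theorem~\ref{thm:layer}, draw $K$ with the hyperbolic profile and rescale it so that $\Lip(K)=1$. With probability at least $1-1/N$, every $\gamma$-certified Roesser network $F$ satisfies, for all $L\geq2N$,
\begin{equation}\label{eq:approx}
\frac{\E\|F(u)-K*u\|^2}{\E\|K*u\|^2}\geq1-\frac{C\gamma}{(\log N)^{(d-2)/2}},
\end{equation}
where $C$ depends only on $d$. The same holds if \eqref{eq:diss} is satisfied with the sector supply rate \eqref{eq:sector}, where $\gamma$ is half the width of the sector.
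\end{thm}

\begin{proof}
The left side of \eqref{eq:main} is unchanged when $K$ is rescaled. Hence, $m/Z(K)\lesssim(\log N)^{-(d-2)/2}$. By Theorem~\ref{thm:test} and \eqref{eq:energy},
\[
\frac{\E\langle F(u),K*u\rangle}{\E\|K*u\|^2}\leq\frac{2^d\gamma m}{Z(K)}\lesssim\frac{\gamma}{(\log N)^{(d-2)/2}} .
\]
Expanding the square in \eqref{eq:approx} and dropping $\E\|F(u)\|^2$ proves the first statement. In the sector case, \eqref{eq:sector} shows that $F(u)-u/(2\delta)$ is $\gamma$-certified. Since $K_0=0$, we have $\E\langle u,K*u\rangle=0$, so the same correlation bound applies.
\end{proof}

A few observations clarify the scope of these results.
\begin{itemize}
\item The upper bound $(\log N)^{d-2}$ of \cite[Proposition 3.1]{hartz} also holds for matrix coefficients, by \cite[Remark 2.6(b)]{hartz}. Together with F3 and \eqref{eq:lower}, it places the worst ratio $\gamma_*(K)/\Lip(K)$ over \emph{all} kernels of size $N$ between $(\log N)^{(d-2)/2}$ and $(\log N)^{d-2}$, up to constants. We do not determine the exact exponent for this larger class.
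\item For scalar polynomials, Corollary~\ref{cor:vn} gives $(\log N)^{(d-4)/2}$. This is informative only when $d\geq5$.
\item The loss comes from storage functions that are causal in every direction. It does not affect the circulant LMI of \cite{aquino}, whose size grows with the signal. It also disappears if the output may be delayed, as observed in \cite{hartz}: by F1--F3, a delay of $N$ in $d-2$ directions reduces the ratio to at most $2^{(d-2)/2}$.
\item A delay of $N^{1-\varepsilon}$ in every direction is not enough, for any fixed $\varepsilon\in(0,1)$. Apply Theorem~\ref{thm:construct} with $n=\lfloor d(1-\varepsilon/2)\log_2N\rfloor$ and all admissible $s$ with $(1-\varepsilon)\log_2N\leq s_j\leq\log_2N-1$. The resulting kernel already contains that delay, and \eqref{eq:count} holds with a constant that depends on $\varepsilon$.
\item The results are asymptotic in $N$ and say nothing about small kernels. The profile also matters. If all taps have equal variance, then the $\tau_l$ in \eqref{eq:pieces} sum to $O(\sigma)$, and the ratio stays bounded.
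\end{itemize}

\section{Conclusion}

We quantified the conservatism of dissipativity certificates for convolutions in three or more dimensions. For Gaussian layers with the worst variance profile, the best certificate loses a factor of exact order $(\log N)^{(d-2)/2}$, and no certified causal network avoids this loss. The same construction bounds the matrix-valued von Neumann constant below by a power of $\log N$ for every $d\geq3$. Two questions remain open here: the exact exponent for arbitrary kernels, and the rate of growth for scalar polynomials in three variables.

\end{document}
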